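# SUBLINEAR WORST-CASE RATES OF A SAFEGUARDED CONJUGATE GRADIENT METHOD WITH BOUNDED DIAGONAL SCALINGS ON CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou, Ni and Zeng combined the Dai–Yuan method with variable diagonal scalings and a restart test. Their convergence proof uses only that the scaling factors lie in an interval $[m,M]$. In this paper, we study the rate that this hypothesis guarantees under exact line search on strictly convex quadratics with condition number at most $\kappa$. The worst-case rate is sublinear for all $\kappa>1$ and $M>m$. For diagonal Hessians, the error is reduced by a factor $\epsilon$ in $O(\epsilon^{-e})$ iterations, where $e$ is an explicit function of $\kappa$ and $M/m$. Examples in dimension eight show that no smaller exponent is valid. This exponent tends to $M/m-1$ as $\kappa\to\infty$. For general Hessians, the best exponent has order $\kappa\min\{1,(M/m-1)^2\}$ whenever this quantity is at least 72. The scalings in the examples are chosen adversarially within $[m,M]$, and are not claimed to arise from a particular moving asymptotes update.

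*Mathematics Subject Classification.* Primary: 65K05; Secondary: 90C30, 65F10.

*Key words and phrases.* Scaling, conjugate gradient, restart, variable preconditioning, lower bounds.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x)=\tfrac12x^\top Ax,\qquad I\preceq A\preceq\kappa I,\tag{1}$$

where $A$ is symmetric and $\kappa>1$. Every strictly convex quadratic can be normalized to this form. We write $g_k=Ax_k$, and $\|\cdot\|$ is the Euclidean norm.

The method SMCGMA of Zhou, Ni and Zeng [13] is a scaled version of the Dai–Yuan conjugate gradient (CG) method [3]. It sets $x_{k+1}=x_k+\alpha_kd_k$ with $d_0=-g_0$. For $k\ge1$ it forms

$$\hat d_k=-\Lambda_kg_k+\frac{g_k^\top\Lambda_kg_k}{d_{k-1}^\top(g_k-g_{k-1})}\,d_{k-1},\qquad \theta_k=\frac{g_k^\top\Lambda_kg_k}{\|g_k\|^2},\tag{2}$$

and takes

$$d_k=\begin{cases}\hat d_k&\text{if } g_k^\top\Lambda_k\hat d_k\ge\theta_k\,g_k^\top\hat d_k,\\ -\Lambda_kg_k&\text{otherwise.}\end{cases}\tag{3}$$

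We call the second case a *restart*. The matrices $\Lambda_k$ come from a moving asymptotes subproblem [11, 12] and are restricted so that

$$\Lambda_k\text{ is diagonal},\qquad mI\preceq\Lambda_k\preceq MI.\tag{4}$$

We put $\rho=M/m>1$. Theorem 3.5 of [13] gives $\liminf\|g_k\|=0$ under the Wolfe conditions, with no rate. Its proof uses no property of the scalings other than (4).

Several related methods converge at least linearly on (1) with exact line search. The unscaled method terminates finitely [6]. Scaled steepest descent and the flexible CG methods of Golub and Ye [5] and Notay [9] satisfy

$$f(x_{k+1})\le\Big(\frac{\kappa\rho-1}{\kappa\rho+1}\Big)^2f(x_k)$$

for all scalings obeying (4); see [7, Theorem 4.2].

The closest earlier lower bound is due to Knyazev and Lashuk [7]. They showed that variable preconditioners can slow flexible CG to the linear rate of steepest descent. For the standard preconditioned formula, to which (2) reduces under exact line search, [7] and [9] give numerical evidence of further slowdown. Without scaling, Powell [10] showed that the Fletcher–Reeves method can keep a poor search angle on a planar quadratic. Das Gupta et al. [4] gave worst-case bounds and few-step examples on strongly convex functions.

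In this paper, we show that the worst case of (2)–(4) on quadratics is a power law. Define

$$P_\kappa(r,t)=\Big(1-\frac{t(r-1)^2}{(r+t)^2}\Big)\frac{(r+t)(1+\kappa t)}{(1+t)(r+\kappa t)},\qquad p_*=\max_{1\le r\le\rho,\ t>0}P_\kappa(r,t).\tag{5}$$

Let $E$ be the infimum of the numbers $e>0$ such that $f(x_k)=O(k^{-1/e})$ under exact line search, for every problem (1), every starting point and all scalings satisfying (4). Define $E_{\rm diag}$ in the same way for diagonal $A$. With $\delta=\min\{1,\rho-1\}$, we prove

$$E_{\rm diag}=p_*-1>0,\qquad \frac{\kappa\delta^2}{36}-1\le E\le\min\Big\{\kappa-1,\ 1+\frac{\kappa(\rho-1)^2}{4\rho}\Big\}.\tag{6}$$

Thus, for fixed $\rho$, the exponent grows linearly with $\kappa$ in general, while for diagonal Hessians it stays below $\rho-1$. In the diagonal examples the scalings converge at the rate $O(k^{-1/2})$, and we show that this cannot be improved to $o(k^{-1/2})$.

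Exact steps on (1) satisfy the strong Wolfe conditions whenever the sufficient decrease parameter is at most $1/2$. The examples therefore limit every strengthening of [13, Theorem 3.5] that rests on (4). They do not decide the rate for the particular update of the asymptotes and radii in [13].

Our construction starts from self-similar rotating orbits, which for unscaled CG go back to Crowder and Wolfe [2] and Powell [10]. Prescribing the iterates first is also a familiar device; see [8] for a recent slowly winding example for the DFP method. There the objective is fitted to the iterates. Here the objective stays quadratic and the scalings are fitted.

## 2. The algorithm

A *run* is a sequence generated by (2)–(3) on (1), with exact line search and any matrices satisfying (4). If $g_k=0$, all later iterates are zero. Otherwise, with $\Lambda_0=I$, put

$$F_k=x_k^\top Ax_k,\qquad z_k=\frac{\Lambda_kg_k}{g_k^\top\Lambda_kg_k},\qquad u_k=-\frac{d_k}{g_k^\top d_k},\qquad T_k=F_k\,u_k^\top Au_k .$$

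For vectors with $g^\top z=1$, the Cauchy–Schwarz inequality gives

$$S(g,z):=\frac2{\|g\|^2}-\|z\|^2\le\frac1{\|g\|^2}\le\|z\|^2.\tag{7}$$

**Lemma 2.1.** *In every run,*

$$x_{k+1}=x_k+\frac{F_k}{T_k}u_k,\qquad F_{k+1}=\Big(1-\frac1{T_k}\Big)F_k.\tag{8}$$

*The test in (3) is equivalent to*

$$\|u_{k-1}-z_k\|^2-\|u_{k-1}\|^2\le S(g_k,z_k).\tag{9}$$

*If it holds, then $u_k=u_{k-1}-z_k$. At a restart and at $k=0$, we have $u_k=-z_k$.*

*Proof.* Exact line search gives $g_k^\top d_{k-1}=0$. Hence $\hat d_k=(g_k^\top\Lambda_kg_k)\hat u$, where $\hat u=u_{k-1}-z_k$ and $g_k^\top\hat u=-1$. The test becomes $-z_k^\top\hat u\le1/\|g_k\|^2$. This is (9), because
$$\|\hat u\|^2-\|u_{k-1}\|^2=-2z_k^\top\hat u-\|z_k\|^2.$$
Finally, (8) follows by minimizing along $u_k$ and using $g_k^\top u_k=-1$. ∎

By (8), a run is slow when $T_k$ is large. To construct such runs, we prescribe the *normalized iterates* $x_k/\sqrt{F_k}$ on the ellipsoid $\Sigma=\{y:y^\top Ay=1\}$.

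Fix an open interval $J=(a,\rho a)$, where $a>0$ will be chosen in each example. For a triple $y_-,y,y_+\in\Sigma$ with $q_\pm=y^\top Ay_\pm\in(0,1)$, put $T_\pm=1/(1-q_\pm^2)$ and

$$v_-=q_-T_-(q_-y-y_-),\qquad v_+=T_+(q_+y_+-y),\qquad z=v_--v_+,\qquad g=Ay.$$

Then $g^\top z=1$. The triple is *admissible* if

$$z=Dg\ \text{ for a diagonal $D$ with entries in }J,\qquad \|v_+\|^2-\|v_-\|^2<S(g,z).\tag{10}$$

A sequence is admissible if all its consecutive triples are. We call $y$ *generic* if $Ay$ has no zero coordinate. Admissibility is an open condition at triples whose middle point is generic.

**Lemma 2.2.** *Suppose that the normalized iterates of a run at indices $k-1,k$ are $y_-,y$, and that $(y_-,y,y_+)$ is admissible. Then $\Lambda_k=(m/a)D$ satisfies (4), inequality (9) is strict, $T_k=T_+$, and the next normalized iterate is $y_+$.*

*Proof.* Exact line search gives $x_k^\top Ax_{k-1}=F_k$, so $q_-=\sqrt{F_k/F_{k-1}}$. By (8), $\sqrt{F_k}\,u_{k-1}=v_-$. Also $\sqrt{F_k}\,z_k=z$. Thus (10) gives (9) strictly, and $\sqrt{F_k}\,u_k=v_+$. It follows that $T_k=v_+^\top Av_+=T_+$ and $x_{k+1}=\sqrt{F_k}\,q_+y_+$. ∎

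Let $R$ be an orthogonal matrix commuting with $A$. Let $y\in\Sigma$, $q=y^\top ARy\in(0,1)$ and $T=1/(1-q^2)$. We call the sequence $R^ky$ a *spiral*. Its triple $(R^{-1}y,y,Ry)$ has $v_+=T(qR-I)y$ and $v_-=qR^{-1}v_+$. Consequently,

$$z=T\big[(1+q^2)I-q(R+R^{-1})\big]y,\tag{11}$$

$$\|v_+\|^2=T\,y^\top z,\qquad\|v_-\|^2=(T-1)\,y^\top z.\tag{12}$$

On a spiral, the inequality in (10) therefore reads $y^\top z<S(g,z)$. The ratio of these two quantities governs both the upper and the lower bounds.

## 3. Convergence analysis

The next lemma compares $F_k\|u_k\|^2$ with $-x_k^\top u_k$. For classical CG these are equal, by the error identities of Hestenes and Stiefel [6, Section 6].

**Lemma 3.1.** *Let $p,h\ge0$ and $e=p-1+\kappa h>0$. Suppose that a run satisfies*

$$F_kS(g_k,z_k)\le p\,x_k^\top z_k+h\tag{13}$$

*whenever $g_k\ne0$. Then $F_k\le F_0(1+k/C)^{-1/e}$, where $C$ depends only on $p,h,\kappa,\rho$.*

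*Proof.* It suffices to consider nonzero iterates. Put

$$W_k=F_k\|u_k\|^2,\qquad V_k=-x_k^\top u_k,\qquad\Psi_k=W_k-pV_k+p^2/2.$$

By (1), $T_k\le\kappa W_k$ and $|V_k|\le\sqrt{W_k}$. Hence $\Psi_k\ge W_k/2$.

If there is no restart at $k+1$, then Lemma 2.1 and (13) give

$$W_{k+1}\le W_k-\frac{W_k}{T_k}+p\,x_{k+1}^\top z_{k+1}+h,\qquad V_{k+1}=V_k-\frac{W_k}{T_k}+x_{k+1}^\top z_{k+1}.$$

Since $h\le\kappa hW_k/T_k$, we obtain $\Psi_{k+1}\le\Psi_k+eW_k/T_k$.

Let $\Phi_k=\sqrt{\Psi_k}+\sqrt2\,p$. Then $W_k\le\Psi_k+p\sqrt{2\Psi_k}=\sqrt{\Psi_k}\,\Phi_k$. Concavity of the square root yields

$$\Phi_{k+1}\le\Big(1+\frac e{2T_k}\Big)\Phi_k\le\Big(1-\frac1{T_k}\Big)^{-e/2}\Phi_k.$$

Thus $\Phi_k^2F_k^e$ does not increase between restarts.

At $k=0$ and at each restart, $W_k\le\rho^2F_k/\|g_k\|^2\le\rho^2$, so $\Phi_k$ is bounded by a constant there. Since $F_k$ decreases, for all $k$ we have

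$$T_k\le2\kappa\Phi_k^2\le C_1(F_0/F_k)^e.$$

By (8),

$$(F_0/F_{k+1})^e\ge(1+e/T_k)(F_0/F_k)^e\ge(F_0/F_k)^e+e/C_1.$$

Summation proves the claim. ∎

We record some properties of (5). Expanding the product gives

$$P_\kappa(r,t)-1=\frac{t(r-1)\,[(\kappa-1)(r+t)-(r-1)(1+\kappa t)]}{(1+t)(r+t)(r+\kappa t)}.\tag{14}$$

This is nonpositive for $0<r\le1$ and positive for $r$ slightly above 1. It tends to zero as $t\to0$ or $t\to\infty$, uniformly for $r\in[1,\rho]$. Hence the maximum $p_*$ exists and exceeds 1.

From (5), $P_\kappa(r,t)<r$ for $r>1$, so $p_*<\rho$. Taking $r=\rho$ and $t=\kappa^{-1/2}$ shows that $p_*\to\rho$ as $\kappa\to\infty$.

**Theorem 3.2.** *Every run satisfies $F_k\le F_0(1+k/C)^{-1/e}$, where $C=C(\kappa,\rho)$ and*

$$e=\min\Big\{\kappa-1,\ 1+\frac{\kappa(\rho-1)^2}{4\rho}\Big\}.$$

*If $A$ is diagonal, the same bound holds with $e=p_*-1$.*

*Proof.* We verify (13), omitting the index $k$.

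(i) Put $\xi=F/\|g\|^2$. By (7), $FS\le\xi\le1$. So (13) holds with $(p,h)=(0,1)$.

(ii) Let $\tau^2=(\rho-1)^2/(4\rho)$. The Kantorovich inequality gives $\|z\|^2\|g\|^2\le1+\tau^2$, that is, $\|z-g/\|g\|^2\|\le\tau/\|g\|$. Since $\|x\|^2\le F$,

$$x^\top z\ge\xi-\tau\sqrt\xi\ge(\xi-\tau^2)/2.$$

So (13) holds with $(p,h)=(2,\tau^2)$.

(iii) Let $A$ be diagonal, and put $\nu_i=1/A_{ii}$ and $\gamma_i=\Lambda_{ii}$. Write $\langle\cdot\rangle$ for the average with weights $g_i^2/\|g\|^2$. Then $x^\top z=\langle\gamma\nu\rangle/\langle\gamma\rangle>0$ and

$$\frac{FS}{x^\top z}=\Big(2-\frac{\langle\gamma^2\rangle}{\langle\gamma\rangle^2}\Big)\frac{\langle\gamma\rangle\langle\nu\rangle}{\langle\gamma\nu\rangle}.\tag{15}$$

To bound this from above, we may assume that the first factor is positive. The expression is monotone in each $\nu_i$, so we may also assume $\nu_i\in\{1,1/\kappa\}$.

Replace $\gamma$ by its weighted mean on each of the two resulting groups. This does not increase $\langle\gamma^2\rangle$ and preserves the other averages. If one group has zero weight, (15) is now 1. Otherwise, let the groups $\nu=1$ and $\nu=1/\kappa$ have weights in the ratio $t:1$ and scalings in the ratio $1:r$. Then (15) equals $P_\kappa(r,t)$ with $r\le\rho$, and this is at most $p_*$. So (13) holds with $(p,h)=(p_*,0)$. ∎

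The following result shows how much the scalings must vary in a slow run.

**Proposition 3.3.** *Let $\Lambda$ satisfy (4), and put $\epsilon_k=\|\Lambda_k-\Lambda\|$. Every run satisfies $T_k\le C(1+\epsilon_1+\dots+\epsilon_k)^2$ for some constant $C$. In particular, convergence is linear for constant scalings, and faster than every power of $1/k$ if $\epsilon_k=o(k^{-1/2})$.*

*Proof.* Let $\|u\|_*^2=u^\top\Lambda^{-1}u$. With $F=x^\top Ax$, define

$$H(x,u)=F\|u\|_*^2+x^\top\Lambda^{-1}u+\frac1m=\Big\|\sqrt F\,u+\frac{x}{2\sqrt F}\Big\|_*^2+\Big(\frac1m-\frac{\|x\|_*^2}{4F}\Big).$$

The last bracket is positive. Hence $\sqrt H$ is 1-Lipschitz as a function of $\sqrt F\,u$, and $T_k\le C\,H(x_k,u_k)$.

Put $\bar z_k=\Lambda g_k/(g_k^\top\Lambda g_k)$. From (8) and $g_k^\top u_{k-1}=0$, we get
$$H(x_k,u_{k-1}-\bar z_k)=H(x_{k-1},u_{k-1}).$$
Also $\sqrt{F_k}\,\|z_k-\bar z_k\|_*\le C\epsilon_k$. So $\sqrt{H(x_k,u_k)}$ grows by at most $C\epsilon_k$ at a step without restart. It is bounded at $k=0$ and at restarts. This proves the estimate, and the rates follow from (8). ∎

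## 4. Worst-case examples

The examples move through a family of increasingly slow spirals. A diagonal matrix cannot alter a zero coordinate of the gradient, so the run changes spiral only when no coordinate is small.

A *rotation group* for $A$ is a family of block diagonal matrices

$$\Theta(\phi)=\operatorname{diag}\big(\exp(\phi^1K_1),\dots,\exp(\phi^lK_l)\big),\qquad\phi\in\mathbb R^l,$$

which commute with $A$, where each $K_j$ is skew-symmetric and $\exp(2\pi K_j)=I$.

A *spiral family* consists of a rotation group together with $y(T)\in\Sigma$ and $\omega(T)\in\mathbb R^l$, defined for all large $T$. We put $q(T)=\sqrt{1-1/T}$ and $R(T)=\Theta(\omega(T))$, and define $z(T)$ by (11). We require the following.

**S1.** The functions $y(T)$ and $\sqrt T\,\omega(T)$ are analytic in $1/T$ at zero. The limit $\Omega$ of the latter has positive entries. No coordinate of $\Theta(\phi)Ay(\infty)$ vanishes identically in $\phi$.

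**S2.** $y(T)^\top AR(T)y(T)=q(T)$. By (11), this is equivalent to $y(T)^\top Az(T)=1$.

**S3.** There is a compact interval $J_0\subset J$ such that, for all $T$ and $\phi$, we have $\Theta(\phi)z(T)=D\,\Theta(\phi)Ay(T)$ for some diagonal $D$ with entries in $J_0$.

Since $2I-R-R^{-1}$ is an even power series in $\omega$ without constant term, $z(T)$ is analytic in $1/T$. The matrix in (11) is positive semidefinite and commutes with $A$, so S2 gives $y(T)^\top z(T)\ge1/\kappa$. The *gain* of the family is

$$P=\frac{S(Ay(\infty),z(\infty))}{y(\infty)^\top z(\infty)}.$$

**Lemma 4.1.** *Suppose that a spiral family has gain $P>1+e$, where $e>0$. For every sufficiently large $T_*$, a run whose last two normalized iterates are $R(T_*)^{-1}\Theta(\phi_0)y(T_*)$ and $\Theta(\phi_0)y(T_*)$ can be continued without restarts so that $F_k\ge c_0k^{-1/e}$ for some $c_0>0$ and all $k\ge1$.*

*Proof.* Choose $e<e'<P-1$ and $0<\epsilon<1-e/e'$. Each coordinate of $\Theta(\phi)Ay(\infty)$ is a nonzero trigonometric polynomial in one of the angles $\phi^j$. Cover all their zeros by finitely many open arcs of total length less than $2\pi\epsilon$. Call $\phi$ *safe* if no $\phi^j$ lies in one of its arcs.

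Renumber the run so that its current index is zero. Put $\tilde T_{-1}=\tilde T_0=T_*$ and define

$$\tilde T_{k+1}=\begin{cases}\tilde T_k+e'&\text{if $\phi_k$ is safe},\\ \tilde T_k&\text{otherwise},\end{cases}\qquad\phi_{k+1}=\phi_k+\omega(\tilde T_{k+1}),\qquad y_k=\Theta(\phi_k)y(\tilde T_k).$$

(i) We show that this sequence is admissible. If $\tilde T_{k-1}=\tilde T_k=\tilde T_{k+1}$, the triple centered at $y_k$ lies on a spiral. It is admissible for large $T_*$, by S3 and $P>1$.

Otherwise $\phi_{k-1}$ or $\phi_k$ is safe. Then, for large $T_*$, all coordinates of $Ay_k$ are bounded away from zero, uniformly in $k$. Write $T=\tilde T_k$ and $T'=\tilde T_{k+1}$, and let

$$v(T)=T\big(q(T)R(T)-I\big)y(T).$$

This is $\sqrt T$ times an analytic function of $T^{-1/2}$. Hence $v(T)=O(T^{1/2})$ and $v(T')-v(T)=O(T^{-1/2})$.

The vector $\Delta=y(T)-y(T')$ is $O(T^{-2})$. Since both points lie on $\Sigma$, we have $\Delta^\top Ay(T')=-\frac12\Delta^\top A\Delta$. Together with $R(T')-I=O(T^{-1/2})$, this gives

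$$q_+=q(T')+O(T^{-5/2}),\qquad T_+=T'+O(T^{-1/2}).\tag{16}$$

The same argument applies to the preceding pair. Therefore

$$v_+=\Theta(\phi_k)v(T')+O(T^{-1}),\qquad v_-=\Theta(\phi_k)q(T)R(T)^{-1}v(T)+O(T^{-1}),$$

and so

$$z=\Theta(\phi_k)z(T)+O(T^{-1/2}).\tag{17}$$

The ratios $z_i/g_i$ are thus within $O(T^{-1/2})$ of $J_0$. Moreover, by (12),

$$\begin{aligned}\|v_+\|^2-\|v_-\|^2&=T'y(T')^\top z(T')-(T-1)y(T)^\top z(T)+O(T^{-1/2})\\&\le(1+e')\,y(\infty)^\top z(\infty)+O(T^{-1/2}).\end{aligned}$$

Since $1+e'<P$, both parts of (10) hold for large $T_*$.

(ii) We count the safe indices. Fix $j$. A full turn of $\phi_k^j$ that starts at parameter $T$ takes $(1+o(1))2\pi\sqrt T/\Omega_j$ steps. During the turn, $\tilde T_k=T+O(\sqrt T)$, so the angular increments agree up to a factor $1+o(1)$. The fraction of the turn spent in the arcs is therefore their length divided by $2\pi$, plus $o(1)$. These errors tend to zero uniformly as $T_*\to\infty$.

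An incomplete turn at index $k$ has only $O(\sqrt{T_*+k})$ steps. Summing over $j$, we see that the unsafe indices have upper density less than $\epsilon$ when $T_*$ is large.

By Lemma 2.2 and (16), the resulting run satisfies $\liminf T_k/k\ge(1-\epsilon)e'>e$. The lower bound follows from (8). ∎

**Lemma 4.2.** *Let $A=\operatorname{diag}(\lambda_1I_2,\lambda_2I_2)$ and $y\in\Sigma$, and suppose that both blocks $g^{(1)},g^{(2)}$ of $g=Ay$ are nonzero. Let $D=\operatorname{diag}(\gamma_1I_2,\gamma_2I_2)$, with $\gamma_1,\gamma_2\in J$ and $g^\top Dg=1$. Then there is a spiral family with $y(T)=y$, $z(T)=Dg$ and gain*

$$P_{\lambda_2/\lambda_1}\big(\gamma_2/\gamma_1,\ \|g^{(1)}\|^2/\|g^{(2)}\|^2\big).$$

*Proof.* Let $\Theta$ rotate the two planes separately. With $q=q(T)$, define $\omega_j\in[0,\pi]$ by

$$T(1+q^2-2q\cos\omega_j)=\gamma_j\lambda_j.\tag{18}$$

This has a solution, continuous in $T$, whenever $\frac{1-q}{1+q}\le\gamma_j\lambda_j\le\frac{1+q}{1-q}$. Then (11) gives $z(T)=Dg$, so S2 and S3 hold. Writing (18) as
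$$4qT\sin^2(\omega_j/2)=\gamma_j\lambda_j-\frac{1-q}{1+q}$$
proves S1. The gain is given by (15). ∎

A run must begin with $d_0=-g_0$, which is far from a slow spiral. The next lemma reaches one by using four extra variables.

**Lemma 4.3.** *Suppose that $A$ has no eigenvalues other than $1$ and $\kappa$, and has a spiral family with gain $P>1+e$, where $e>0$. Then there are a diagonal $4\times4$ matrix $A'$ with diagonal entries in $(1,\kappa)$ and a run for $\operatorname{diag}(A',A)$ which restarts only at $k=1$ and satisfies $F_k\ge c_0k^{-1/e}$ for some $c_0>0$ and all $k\ge1$.*

*Proof.* (i) *An auxiliary family.* Let $G=\|Ay(\infty)\|^2$. By S2 and S3, $1/G\in J$. Also $1<G<\kappa$. Otherwise $y(\infty)$ would be an eigenvector, so $y(\infty)^\top z(\infty)=1/G$, and (7) would give $P\le1$.

For $b>1$, put $\lambda=G(1+b^2)/(b^2+b^3)$ and

$$A'=\lambda\operatorname{diag}(I_2,b^3I_2),\quad D'=\frac1\lambda\operatorname{diag}(b^{-2}I_2,b^{-1}I_2),\quad D''=\frac{1+b^2}{2\lambda}\operatorname{diag}(b^{-2}I_2,b^{-3}I_2).$$

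Take $b$ so close to 1 that the diagonal entries of $A'$ lie in $(1,\kappa)$ and those of $D',D''$ lie in $J$. Choose a generic $y'$ whose two blocks contribute $b^2/(1+b^2)$ and $1/(1+b^2)$ to $y'^\top A'y'$. Then $g'=A'y'$ satisfies

$$\|g'\|^2=G,\qquad g'^\top D'g'=g'^\top D''g'=1.$$

Lemma 4.2, applied with $D'$, gives rotations $R'(T)$. The gain is $P_{b^3}(b,1/b)$, which exceeds 1 by (14). These spirals exist and are admissible for all $T\ge T_\circ$, where $q(T_\circ)=(b^2-1)/(b^2+1)$. At the endpoint, $R'(T_\circ)=\operatorname{diag}(I_2,-I_2)$.

For $0<s<1$, the points
$$Y_s(T)=\big(\sqrt{1-s}\,y',\ \sqrt s\,y(T)\big)$$
form a spiral family for $\operatorname{diag}(A',A)$ with the product rotation group. At $T=\infty$, the squared gradient norm equals $G$ for every $s$. Hence the difference $S(g,z)-Y_s^\top z$ is affine in $s$. It is positive at $s=0$ and $s=1$, so it is positive throughout.

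Fix $s_1<1$ for which the gain exceeds $1+e$. After rotating the original family, we may assume that $y(\infty)$ is generic. Now fix $T_*>T_\circ$, and abbreviate $y,q,R,R'$ for their values at $T_*$. Take $T_*$ so large that:

- Lemma 4.1 applies to the family $Y_{s_1}$;
- the spirals of $Y_s(T_*)$ are admissible for all $s$ and all phases;
- $y$, $Ry$ and $R'y'$ are generic;
- $[a,\kappa\rho a]\subset(1/\sigma,\sigma)$, where $\sigma=(1+q)/(1-q)$.

(ii) *A run for $A'$.* Put $\alpha=(1+b)/(\lambda(b+b^3))$, so that $\lambda<1/\alpha<\lambda b^3$. Start from $x_0'=(I-\alpha A')^{-1}y'$. The two blocks contribute opposite amounts to $g'^\top g_0$, and the first contribution is positive. Hence $\alpha$ is the exact step and $x_1'=y'$.

Choose $\Lambda_1=(m/a)D''$. Since $D''$ gives more weight to the first block, $z_1^\top u_0<0$. By (7), inequality (9) fails strictly. The restart step gives
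$$x_2'=y'-D''g'/T_\circ=q(T_\circ)R'(T_\circ)y'.$$

By openness and compactness, there are a neighborhood $U$ of $y'$ in its orbit under the rotation group and a number $\epsilon_0>0$ with the following property. The triple $(R'(T)^{-1}w,w,R'(\hat T)w)$ is admissible whenever $w\in U$, $T,\hat T\in[T_\circ,T_*]$ and $|T-\hat T|<\epsilon_0$. We take $U$ open and so small that all points of $U$ and $R'U$ are generic.

The positive powers of an orthogonal matrix come arbitrarily close to $I$. Thus every spiral that starts in $U$ returns to $U$. At each return, raise the parameter by $\epsilon_0/2$, or up to $T_*$ if that is nearer. We obtain a run whose normalized iterates satisfy $y'_{k+1}=R'y'_k$ for $k\ge k_0$, where $\bar y'=y'_{k_0}\in U$. Write its scalings as $(m/a)D'_k$, with $D'_1=D''$ and the later $D'_k$ given by (10).

(iii) *A small component in the remaining variables.* We first choose a diagonal scaling $D_0$ for these variables, with entries in $J$.

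The discriminant of the characteristic polynomial of $DA$ is a nonzero polynomial in the diagonal entries of $D$. Indeed, for $D=\operatorname{diag}(t,\dots,t^n)$ with $0<t<1/\kappa$, the inequalities $D\preceq D^{1/2}AD^{1/2}\preceq\kappa D$ place the eigenvalues in disjoint intervals. So we can choose $D_0$ such that $D_0A$ has distinct eigenvalues $\mu_i\in[a,\kappa\rho a]$, with eigenvectors $\xi_i$. Define $\vartheta_i\in(0,\pi)$ by

$$T_*(1+q^2-2q\cos\vartheta_i)=\mu_i.$$

If $D_0$ is replaced by $tD_0$, then

$$\frac{d\vartheta_i}{dt}=\frac{\mu_i}{\sqrt{(t\mu_i-1/\sigma)(\sigma-t\mu_i)}}.$$

Every nontrivial integer combination of the $\vartheta_i(t)$ is therefore a nonconstant analytic function: its derivative is unbounded as $t\uparrow\sigma/\mu_i$, for the largest $\mu_i$ involved. After a slight rescaling of $D_0$, no such combination lies in the countable set $2\pi\mathbb Z+\omega_1'\mathbb Z+\omega_2'\mathbb Z$. Here $\omega_1',\omega_2'$ are the angles of $R'$.

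Now start from $(x_0',\epsilon\eta_0)$ and use the scalings $(m/a)\operatorname{diag}(D_k',D_0)$. Every test in (ii) was decided strictly. So, up to any fixed index $N$, the decisions are unchanged for small $\epsilon$. The normalized iterates are

$$\big(y_k'+O(\epsilon^2),\ \epsilon\eta_k+O(\epsilon^3)\big),\qquad1\le k\le N.$$

The vector $\eta_1=(I-\alpha A)\eta_0$ is arbitrary, because $1<1/\alpha<\kappa$. With $T_k$ and $q_k=q(T_k)$ taken from (ii), Lemma 2.1 gives

$$w_1=-D_0A\eta_1,\qquad q_k\eta_{k+1}=\eta_k+w_k/T_k,\qquad w_{k+1}=q_kw_k-D_0A\eta_{k+1}.$$

This recursion is invertible and decouples in the basis $\xi_i$. For $k>k_0$ it reads
$$T_*\big[(1+q^2)\eta_k-q(\eta_{k-1}+\eta_{k+1})\big]=D_0A\eta_k.$$
Thus, if $\eta_1=\sum c_i\xi_i$, then

$$\eta_k=\sum_ic_ia_i\cos(k\vartheta_i+\psi_i)\,\xi_i\qquad(k\ge k_0),$$

where $a_i\ne0$ and $\psi_i$ do not depend on the $c_i$.

Since $\sin\vartheta_i\ne0$, the $\xi_i$-components of the pair $(R^{-1}y,y)$ can be written as $(r_i\cos(\chi_i-\vartheta_i),\,r_i\cos\chi_i)$. Choose $c_i=r_i/a_i$.

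We use Kronecker's theorem [1, Chapter III]. It states that the positive multiples of a real vector $\vartheta$ accumulate at $\chi$ modulo $2\pi$, provided that $\ell^\top\chi\in2\pi\mathbb Z$ for every integer vector $\ell$ with $\ell^\top\vartheta\in2\pi\mathbb Z$. By our choice of $D_0$, there are arbitrarily large $N$ for which all the numbers $(N-k_0)\omega_j'$ and $N\vartheta_i+\psi_i-\chi_i$ are arbitrarily close to $2\pi\mathbb Z$. Along a sequence of such $N$,

$$(y'_{N-1},\eta_{N-1},y'_N,\eta_N)\to(R'^{-1}\bar y',R^{-1}y,\bar y',y).\tag{19}$$

Put $\bar Y_s=(\sqrt{1-s}\,\bar y',\sqrt s\,y)$ and $Q=\operatorname{diag}(R',R)$. Write points in the form $(w,\epsilon\eta)$. The factor $\epsilon$ cancels from the ratios $z_i/g_i$. Hence the quantities in (10) are continuous in $\epsilon$ and in the coordinates $(w,\eta)$ of the three points, even at $\epsilon=0$, provided that the middle $w$ and $\eta$ are generic.

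At $\epsilon=0$, the conditions hold for the spiral triples centered at $(\bar y',y)$ and $(R'\bar y',Ry)$. Indeed, the inequality is that of the auxiliary spiral, and the ratios are those of the two separate spirals.

Choose $N$ by (19), and then choose $\epsilon>0$ small. Appending $Q\bar Y_{\epsilon^2}$ and $Q^2\bar Y_{\epsilon^2}$ after index $N$ then creates two admissible triples. By Lemma 2.2, the run now lies exactly on the spiral through $\bar Y_{\epsilon^2}$.

(iv) *Increasing that component.* The points $\bar Y_s$ and $Q\bar Y_s$ are generic for all $s\in[\epsilon^2,s_1]$. By compactness, the sequence

$$Q^{j-1}\bar Y_s,\quad Q^j\bar Y_s,\quad Q^{j+1}\bar Y_{\hat s},\quad Q^{j+2}\bar Y_{\hat s}$$

is admissible whenever $s,\hat s$ lie in this interval and $\|Q^j-I\|$ and $|s-\hat s|$ are below a fixed positive threshold. There are infinitely many such $j$. Following the current spiral between changes, we reach $s=s_1$ in finitely many steps. Lemma 4.1 completes the run. ∎

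**Theorem 4.4.** *Let $\kappa,\rho>1$ and $0<e<p_*-1$. There are a diagonal $8\times8$ matrix satisfying (1) and a run such that $F_k\ge c_0k^{-1/e}$ for some $c_0>0$ and all $k\ge1$. The run restarts only at $k=1$, and its scalings satisfy $\Lambda_k=\Lambda_\infty+O(k^{-1/2})$.*

*Proof.* Choose $1<r<\rho$ and $t>0$ with $P_\kappa(r,t)>1+e$. In Lemma 4.2 take
$$\lambda_1=1,\qquad\lambda_2=\kappa,\qquad\gamma_2/\gamma_1=r,\qquad\|g^{(1)}\|^2/\|g^{(2)}\|^2=t.$$
Since $r<\rho$, we can choose $J$ to contain $\gamma_1$ and $\gamma_2$. Now apply Lemma 4.3.

In the final family, the matrix in S3 is the constant $\operatorname{diag}(D',D)$. We use it at all triples that lie on a spiral. At the other triples, (17) changes it by $O(\tilde T_k^{-1/2})=O(k^{-1/2})$. ∎

For nondiagonal Hessians, scalings that keep oscillating give much larger exponents.

**Theorem 4.5.** *Let $\kappa,\rho>1$, $\delta=\min\{1,\rho-1\}$ and $0<e\le\kappa\delta^2/36-1$. There are a $9\times9$ matrix satisfying (1) and a run such that $F_k\ge c_0k^{-1/e}$ for some $c_0>0$ and all $k\ge1$. The run restarts only at $k=1$.*

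*Proof.* Identify $\mathbb R^5$ with the real trigonometric polynomials of degree at most two, through their values at $2\pi i/5$, $i=0,\dots,4$. The Euclidean inner product is then five times the mean of the product. Let $\Theta(\phi)$ be translation by $\phi$. Let $A$ act as $1$ on constants and as $\kappa$ on polynomials of mean zero.

Put $X_0=\delta/6$ and $c=X_0/(4-8X_0^2)$, so that $c\le3\delta/68$. We look for a family with $\omega=\Omega/\sqrt T$ and

$$g=Ay=\sqrt{\frac{2\kappa}{5N}}\,(\beta+\cos t+c\cos2t),\qquad N=2\kappa\beta^2+1+c^2.$$

The prefactor ensures that $y\in\Sigma$. The matrix in (11) multiplies frequency $j$ by $\zeta_j=T(1+q^2-2q\cos j\omega)$. This is analytic in $(\Omega,1/T)$ and equals $j^2\Omega^2$ at $T=\infty$.

We determine $(X,\beta,\Omega)$ as functions of $T$ from

$$\begin{aligned}\kappa\zeta_0\beta+\zeta_1X+c\zeta_2(2X^2-1)&=0,\\ \beta+X+c(2X^2-1)&=0,\\ 2\kappa\zeta_0\beta^2+\zeta_1+c^2\zeta_2-N&=0.\end{aligned}\tag{20}$$

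The first two equations say that $z$ and $g$ both vanish where $\cos t=X$. The third is S2.

At $T=\infty$, a solution is
$$X=X_0,\qquad\beta=-\delta/8,\qquad\Omega=\sqrt{N/(1+4c^2)}.$$
The Jacobian there is lower triangular, with diagonal entries $\Omega^2(1+16cX_0)$, $1$ and $2\Omega(1+4c^2)$. The analytic implicit function theorem gives a solution for all large $T$, and S1 holds.

To check S3, cancel the common factor $\cos t-X$ from $z$ and $g$. This gives $z(t)=\gamma(t)g(t)$, where

$$\gamma(t)=\frac{\zeta_1+2c\zeta_2(\cos t+X)}{\kappa\,(1+2c(\cos t+X))}\ \longrightarrow\ \frac{\Omega^2}\kappa\,\psi(\cos t+X_0),\qquad\psi(w)=\frac{1+8cw}{1+2cw},$$

uniformly as $T\to\infty$. The function $\log\psi$ is increasing and concave on $[-1,2]$. Hence the ratio of the largest to the smallest limiting value is at most

$$\frac{\psi(1)}{\psi(-1)}=1+\frac{12c}{1-6c-16c^2}\le1+0.76\,\delta<\rho.$$

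So S3 holds for a suitable $J$ and all large $T$.

At $T=\infty$, with $B=2\beta^2+1+c^2$, we have

$$\|g\|^2=\frac{\kappa B}N,\qquad y^\top z=\frac1\kappa,\qquad\|z\|^2=\frac{N(1+16c^2)}{\kappa(1+4c^2)^2}.$$

Here $B<1.034$ and $(1+16c^2)/(1+4c^2)^2\le1+8c^2<1.016$. Also $N>\kappa\delta^2/32$. Therefore

$$P=N\Big(\frac2B-\frac{1+16c^2}{(1+4c^2)^2}\Big)>0.9N>\frac{\kappa\delta^2}{36}\ge1+e.$$

Lemma 4.3 now gives the run. ∎

Theorems 3.2, 4.4 and 4.5 together prove (6). In particular, $\kappa\delta^2/72\le E\le\kappa\delta^2$ whenever $\kappa\delta^2\ge72$.

## 5. Conclusions

On strictly convex quadratics with exact line search, the bounds (4) and the restart test (3) guarantee a power rate but no linear rate. We have found the exact exponent for diagonal Hessians, and its order for general Hessians when $\kappa\delta^2\ge72$. For the ratio $\rho=10^3$ used in [13] and $\kappa=10^4$, evaluating (5) at $r=10^3$, $t=0.15$ gives $E_{\rm diag}>440$.

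On our examples the combined method is asymptotically slower than each of its components. The Hessians have four distinct eigenvalues, so the unscaled Dai–Yuan method terminates within four steps. Scaled steepest descent with the same matrices $\Lambda_k$ converges linearly.

The lower bounds are asymptotic statements in exact arithmetic, and we have not estimated $c_0$ or minimized the dimensions. The exact value of $E$ remains open, as does the rate under the specific moving asymptotes update of [13]. Any proof of linear convergence for that update must use more about the scalings than (4), and it would not suffice to show only that they converge.

## References

[1] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.

[2] H. Crowder and P. Wolfe, Linear convergence of the conjugate gradient method, *IBM Journal of Research and Development*, 16 (1972), 431–433.

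[3] Y. Dai and Y. Yuan, A nonlinear conjugate gradient method with a strong global convergence property, *SIAM Journal on Optimization*, 10 (1999), 177–182.

[4] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[5] G. H. Golub and Q. Ye, Inexact preconditioned conjugate gradient method with inner-outer iteration, *SIAM Journal on Scientific Computing*, 21 (1999), 1305–1320.

[6] M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *Journal of Research of the National Bureau of Standards*, 49 (1952), 409–436.

[7] A. V. Knyazev and I. Lashuk, Steepest descent and conjugate gradient methods with variable preconditioning, *SIAM Journal on Matrix Analysis and Applications*, 29 (2007), 1267–1280.

[8] B. Liu, Z. Wang, Z. Wen, Y. Yuan and L. Zhang, On the nonconvergence of the DFP method, arXiv:2608.21708.

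[9] Y. Notay, Flexible conjugate gradients, *SIAM Journal on Scientific Computing*, 22 (2000), 1444–1460.

[10] M. J. D. Powell, Restart procedures for the conjugate gradient method, *Mathematical Programming*, 12 (1977), 241–254.

[11] K. Svanberg, The method of moving asymptotes—a new method for structural optimization, *International Journal for Numerical Methods in Engineering*, 24 (1987), 359–373.

[12] H. Wang and Q. Ni, A new method of moving asymptotes for large-scale unconstrained optimization, *Applied Mathematics and Computation*, 203 (2008), 62–71.

[13] G. Zhou, Q. Ni and M. Zeng, A scaled conjugate gradient method with moving asymptotes for unconstrained optimization problems, *Journal of Industrial and Management Optimization*, 13 (2017), 595–608.
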